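\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ve}{\varepsilon}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bbb}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\halmos}{\hfill$\Box$\par\medskip}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{A sharp law of the logarithm for convex hulls of standardized stationary Gaussian sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the partial sums of a centered stationary Gaussian sequence in $\bbr^d$, with invertible covariance matrices $\Sigma_n$, and let $X_n=\Sigma_n^{-1/2}S_n$. Assuming nothing else about the covariance, we prove that with probability 1
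$$
\max_{k\le n}|X_k|\le \sqrt{\ln n}+C_d\sqrt{\ln\ln n}
$$
for all large $n$. The convex hulls of such a sequence are thus asymptotically smaller, by a factor of at least $\sqrt2$, than those of a weakly dependent standard Gaussian sequence. The leading term is optimal. Moreover, if $g\to\infty$ and $g^2$ is a non-decreasing $1$-Lipschitz function of $\ln n$, then there are mixing summands for which $\co\{X_1,\dots,X_n\}/g(n)$ converges a.s.\ to the unit ball. This determines the possible normalizations $g$ of standardized sums among those for which $g(n)/\sqrt{\ln n}$ is eventually monotone. We also find all normalizations of real Gaussian sequences with standard marginals, answering a question of Davydov and Paulauskas.
\end{abstract}

\section{Introduction and formulation of results}

We write $|\cdot|$, $\langle\cdot,\cdot\rangle$ and $B_d$ for the Euclidean norm, the scalar product and the closed unit ball of $\bbr^d$. Symmetric matrices are ordered as quadratic forms. Limits of compact sets are taken in the Hausdorff metric, and $A^\ve$ is the $\ve$-neighborhood of a set $A$. Given a centered Gaussian sequence $\{X_n\}$, put
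$$
W_n=\co\{X_1,\dots,X_n\},\qquad b(t)=\sqrt{2\ln t},\quad t\ge1 .
$$
Throughout the paper $g$ denotes a positive non-decreasing function on the positive integers which tends to infinity. When every $X_n$ has the standard normal law in $\bbr^d$, we call $g$ a {\it normalizing function} of $\{X_n\}$ if a.s.
\begin{equation}\label{norm}
\frac{1}{g(n)}W_n\to B_d,\qquad n\to\infty .
\end{equation}

By a theorem of Goodman \cite{Go}, for i.i.d.\ centered Gaussian elements of a separable Banach space the sets $W_n/b(n)$ tend a.s.\ to the concentration ellipsoid of the common law. Davydov and Paulauskas \cite{DP1,DP2} extended this to dependent sequences. In \cite{DP2} it is only required that $X_n$ converge weakly and that, for each continuous linear functional, the covariance of its values at $X_m$ and $X_n$ tend to zero as $m,n,|m-n|\to\infty$. Without weak convergence any symmetric convex compact set can be the limit, as Davydov \cite{Da} showed recently.

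Under stronger dependence the normalization may change. The example given in \cite{DP2} is $X_n=n^{-1/2}(\xi_1+\dots+\xi_n)$ with i.i.d.\ standard normal $\xi_k$, whose normalizing function is $\sqrt{2\ln\ln n}$. It is asked there which other functions can occur. We study this question for the whole class to which that example belongs. Let $\{\xi_k,\ k\in\bz\}$ be a centered stationary Gaussian sequence in $\bbr^d$, and suppose that the covariance matrix $\Sigma_n$ of $S_n=\xi_1+\dots+\xi_n$ is invertible for each $n\ge1$. The standard normal vectors
\begin{equation}\label{sums}
X_n=\Sigma_n^{-1/2}S_n
\end{equation}
will be called {\it standardized sums}.

The a.s.\ growth of (\ref{sums}) is a classical subject. Under various hypotheses on the covariance it obeys the law of the iterated logarithm, see Orey \cite{Or}, Lai and Stout \cite{LS}, and the references in \cite{APP}. The best earlier estimate known to us which needs no such hypotheses is $\limsup|X_n|/b(n)\le1$. It follows from the Borel--Cantelli lemma and uses only the marginal laws; for bounds of this type in continuous time see Marcus \cite{Ma}. Our main result says that this estimate is never sharp, and gives the right constant.

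\begin{teo}\label{thm1}
There is a constant $C_d$, depending only on $d$, such that every sequence of standardized sums $(\ref{sums})$ satisfies
\begin{equation}\label{main}
E\max_{k\le n}|X_k|\le\sqrt{\ln n}+C_d\sqrt{\ln\ln n},\qquad n\ge3 .
\end{equation}
With probability $1$ the same bound holds for $\max_{k\le n}|X_k|$ itself for all large $n$. In particular, a.s.
$$
\limsup_{n\to\infty}\frac{|X_n|}{b(n)}\le\frac1{\sqrt2}.
$$
\end{teo}

The constant is attained for $\xi_k=\eta_k-\eta_{k-1}$ with i.i.d.\ standard normal $\eta_k$, where $X_n=(\eta_n-\eta_0)/\sqrt2$. In this example the factor $1/\sqrt2$ is explained by the correlation $1/2$ between different terms. No such explanation is available in general. The summands need not be ergodic, $\Sigma_n$ may come arbitrarily close to zero infinitely often, and the correlation of $X_m$ and $X_n$ may be close to $-1$. All three things happen for $d=1$ and $\xi_k=\eta_1\cos k\lambda+\eta_2\sin k\lambda$ with $\lambda/\pi$ irrational.

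The second result fills the range below $\sqrt{\ln n}$.

\begin{teo}\label{thm2}
Suppose that $g\to\infty$ and that, for some $n_0$,
\begin{equation}\label{lip}
0\le g^2(n)-g^2(m)\le\ln n-\ln m,\qquad n\ge m\ge n_0 .
\end{equation}
Then for every $d$ there is a centered stationary Gaussian sequence in $\bbr^d$ which has a spectral density (and so is mixing) and whose standardized sums are defined and satisfy $(\ref{norm})$.
\end{teo}

Condition (\ref{lip}) allows $\alpha\sqrt{\ln n}$ with $0<\alpha\le1$, all powers $(\ln n)^p$ with $0<p<1/2$, and arbitrarily slowly growing functions. It also allows $g(n)/\sqrt{\ln n}$ to oscillate between $0$ and $1$. Together the two theorems give the following criterion.

\begin{cor}\label{cor}
Suppose that $g/b$ is eventually monotone. Then $g$ is a normalizing function of some sequence of standardized sums in $\bbr^d$ if and only if $\lim g(n)/b(n)\le1/\sqrt2$.
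\end{cor}

Four remarks complete the picture.

\begin{remark}
The question in \cite{DP2} concerns all real Gaussian sequences with standard marginals. In that generality the answer is elementary.

\begin{prop}\label{general}
A function $g$ is a normalizing function of some real Gaussian sequence with standard normal marginals if and only if
\begin{equation}\label{gen}
\limsup_{n\to\infty}\ \sup_{m\ge1}\ \frac{g(n+m)}{\max\{g(n),b(m)\}}\le1 .
\end{equation}
\end{prop}

Every function $\alpha b$ with $0<\alpha\le1$ satisfies (\ref{gen}). So the gap between $1/\sqrt2$ and $1$ in Corollary \ref{cor} is caused by the stationarity of the summands.
\end{remark}

\begin{remark}
We do not know whether the second term in (\ref{main}) is optimal. Nor do we describe all normalizing functions of standardized sums up to asymptotic equivalence when $g/b$ is not monotone. For $d=1$, however, Theorem \ref{thm2} produces every possible order of growth.

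\begin{prop}\label{orders}
If $g$ is a normalizing function of real standardized sums, then there is a function $\tilde g\to\infty$ satisfying $(\ref{lip})$ such that
$$
1\le\liminf_n\frac{g(n)}{\tilde g(n)}\le\limsup_n\frac{g(n)}{\tilde g(n)}\le\sqrt6 .
$$
\end{prop}
\end{remark}

\begin{remark}
The barrier persists in the Banach space setting of \cite{DP2}.

\begin{prop}\label{banach}
Let $S_n$ be the partial sums of a centered stationary Gaussian sequence in a separable Banach space $\bbb$. Suppose that for some numbers $a_n>0$ the elements $X_n=S_n/a_n$ converge weakly to $X$, and let $\mathcal E$ be the concentration ellipsoid of $X$. Then a.s., for every $\ve>0$ and all large $n$,
$$
\frac1{b(n)}W_n\subset\Big(\frac1{\sqrt2}\,\mathcal E\Big)^{\ve}.
$$
\end{prop}

Hence, however far the dependence condition of \cite{DP2} is relaxed, the conclusion $W_n/b(n)\to\mathcal E$ cannot extend to a single sequence of this form with $X\ne0$.
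\end{remark}

\begin{remark}
Theorem \ref{thm1} rests on Lemma \ref{move} below. That lemma replaces $\sqrt{2\ln N}$ by $\sqrt{\ln N}$ in the usual bound for the gain from choosing among $N$ Gaussian increments, provided that the choice preserves the uniform law. Its proof borrows from the method of strong converses in information theory. Transport inequalities were introduced there by Marton \cite{Mt}, and the gradient of the Gaussian information density was used by Polyanskiy and Verd\'u \cite{PV}. The combination of transport with the tangent plane inequality is familiar from concentration for convex functions, see \cite{Sa}. To handle irregular $\Sigma_n$ we use dissociated sets, a standard tool of additive combinatorics \cite{TV}. The construction in Theorem \ref{thm2} is a stationary relative of Derrida's hierarchical model \cite{De}.
\end{remark}

\section{Proofs}

Let $M$ be the supremum of a bounded separable centered Gaussian family with variances at most $1$. The Gaussian concentration inequality (see \cite{BLM}) states that $E\exp\{t(M-EM)\}\le\exp\{t^2/2\}$ for all real $t$. It gives
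\begin{equation}\label{conc}
\Var M\le1,\qquad \PP\{|M-EM|>t\}\le2e^{-t^2/2},\quad t>0 .
\end{equation}
By Jensen's inequality it also gives, for any $m$ such suprema, however dependent,
\begin{equation}\label{union}
E\max_{i\le m}M_i\le\max_{i\le m}EM_i+b(m).
\end{equation}

\medskip
{\it Proof of Theorem $\ref{thm1}$.} There are four steps. The first two bound the maximum of real sums with a common bound on the variances. The third shows that the matrices $\Sigma_k$, $k\le n$, take few essentially different values.

\smallskip
I. We start with an inequality that does not involve stationarity.

\begin{lem}\label{move}
Let $u_1,\dots,u_N$ be points of a Euclidean space and let $\eta$ be a standard normal vector in it. Let $J$ and $J'$ be random indices, each uniform on $\{1,\dots,N\}$, with $J$ independent of $\eta$. Then
$$
E\langle\eta,u_{J'}-u_J\rangle\le\sqrt{\ln N}\,\big(E|u_{J'}-u_J|^2\big)^{1/2}.
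$$
\end{lem}

Two published results are needed. Denote relative entropy by $D(\cdot\|\cdot)$. Talagrand's inequality \cite{Ta} says that if $P$ is a translate of the standard normal law and $Q$ is any probability law, then there is a coupling $(y,y')$ of $P$ and $Q$ with
\begin{equation}\label{T2}
E|y-y'|^2\le2D(Q\|P).
\end{equation}
The formula of Guo, Shamai and Verd\'u \cite{GSV} says that, for a bounded random vector $U$ independent of $\eta$, the mutual information $I$ of $U$ and $U+\eta$ equals
$$
\frac12\int_0^1E\big|U-E(U\mid\sqrt t\,U+\eta)\big|^2\,dt .
$$
The integrand is non-increasing, since the observation for a smaller $t$ can be obtained from that for a larger $t$ by rescaling and adding independent noise. Therefore
\begin{equation}\label{mmse}
E|U-E(U\mid U+\eta)|^2\le2I .
\end{equation}

To prove the lemma it suffices to show that
\begin{equation}\label{Delta}
\Delta:=E\langle\eta,u_{J'}-u_J\rangle-\tfrac12E|u_{J'}-u_J|^2\le\tfrac12\ln N .
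\end{equation}
Indeed, we can then apply (\ref{Delta}) to the points $su_j$ and optimize over $s>0$.

Let $\varphi$ be the density of $\eta$. The vector $Y=u_J+\eta$ has density $p(y)=N^{-1}\sum_k\varphi(y-u_k)$. Put
$$
\ell_j(y)=\ln\frac{\varphi(y-u_j)}{p(y)}
=\langle y,u_j\rangle-\frac{|u_j|^2}2-\ln\Big(\frac1N\sum_ke^{\langle y,u_k\rangle-|u_k|^2/2}\Big).
$$
This function is concave and Lipschitz, and $\nabla\ell_j(y)=u_j-E(u_J\mid Y=y)$. The number $I=E\ell_J(Y)$ is the mutual information of $u_J$ and $Y$. Since
$$
\ell_{J'}(Y)-\ell_J(Y)=\tfrac12|\eta|^2-\tfrac12|\eta-(u_{J'}-u_J)|^2,
$$
we have $E\ell_{J'}(Y)=I+\Delta$.

Let $P_j$ be the law of $Y$ given $J=j$, that is, the law of $u_j+\eta$. Let $Q_j$ be the law of $Y$ given $J'=j$. As $J'$ is uniform, $Q_j$ has a density $f_j\le Np$. Hence
\begin{equation}\label{H}
H:=\frac1N\sum_jD(Q_j\|P_j)=E\ln\frac{f_{J'}(Y)}{p(Y)}-E\ell_{J'}(Y)\le\ln N-I-\Delta .
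\end{equation}
Take couplings $(y_j,y_j')$ of $P_j$ and $Q_j$ as in (\ref{T2}). We use the uniformity of both indices, then concavity, and then the Cauchy--Schwarz inequality with (\ref{T2}) and (\ref{mmse}):
\begin{align*}
\Delta&=\frac1N\sum_jE\big(\ell_j(y_j')-\ell_j(y_j)\big)
\le\frac1N\sum_jE\langle\nabla\ell_j(y_j),y_j'-y_j\rangle\\
&\le\big(E|u_J-E(u_J\mid Y)|^2\big)^{1/2}\sqrt{2H}\le2\sqrt{IH}\le I+H .
\end{align*}
By (\ref{H}) the right-hand side is at most $\ln N-\Delta$. This proves (\ref{Delta}) and the lemma.

\smallskip
II. Stationarity provides a choice of $J'$ which preserves the uniform law.

\begin{lem}\label{ball}
Let $S_k$ be the partial sums of a real centered stationary Gaussian sequence, and let $A\subset\{1,\dots,n\}$ be a non-empty set on which $ES_k^2\le1$. Then $E\max_{k\in A}S_k\le\sqrt{\ln n}+C$, where $C$ is an absolute constant.
\end{lem}

Define $S_k$ for all $k\in\bz$ by $S_0=0$ and $S_k-S_{k-1}=\xi_k$, and put $\sigma_k^2=ES_k^2$. For $j\in\bz$ and $\epsilon=\pm1$ the vector $(S_{j+\epsilon k}-S_j)_{0\le k\le n}$ has covariances $(\sigma_k^2+\sigma_l^2-\sigma_{k-l}^2)/2$. So its law depends neither on $j$ nor on $\epsilon$.

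Let $L=4+\lceil\ln n\rceil$ and $N=Ln$. Represent $S_k$, $-n\le k\le N+n$, as $\langle\eta,u_k\rangle$ with a standard normal vector $\eta$. Let $J$ be uniform on $\{1,\dots,N\}$ and let $\epsilon$ be a fair random sign, with $J,\epsilon,\eta$ independent. Put
$$
M=\max_{k\in A\cup\{0\}}(S_{J+\epsilon k}-S_J),
$$
and let $\tau$ be the smallest maximizing $k$. By the previous paragraph, $(M,\tau)$ is independent of $(J,\epsilon)$, and $EM\ge E\max_{k\in A}S_k$.

Set $J'=J+\epsilon\tau$ if this number lies in $\{1,\dots,N\}$, and $J'=J$ otherwise. For distinct $j,j'\in\{1,\dots,N\}$ we have
$$
\PP\{J=j,\ J'=j'\}=\frac1{2N}\,\PP\{\tau=|j-j'|\}.
$$
The joint law is symmetric, so $J'$ is uniform. Also $|u_{J'}-u_J|\le\sigma_\tau\le1$. The difference $S_{J'}-S_J$ is non-negative, and it equals $M$ when $n<J\le N-n$. Lemma \ref{move} now yields
$$
(1-2/L)\,EM\le\sqrt{\ln n+\ln L},
$$
and Lemma \ref{ball} follows from the choice of $L$.

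\smallskip
III. We return to $\bbr^d$.

\begin{lem}\label{shapes}
There is a constant $K_d$, depending only on $d$, such that for $n\ge3$ the set $\{1,\dots,n\}$ can be split into at most $K_d(\ln n)^{4d}$ classes with $\Sigma_k\le K_d\Sigma_l$ whenever $k$ and $l$ are in the same class.
\end{lem}

A set $D$ of integers is {\it dissociated} if its subsets have distinct sums. Equivalently, there is no non-trivial relation $\sum_{j\in D}\epsilon_jj=0$ with $\epsilon_j\in\{-1,0,1\}$. A dissociated subset of $\{1,\dots,n\}$ has at most $m:=2\log_2n$ elements, because there are at most $n^2$ possible sums.

By the spectral theorem,
$$
\Sigma_k=\int_{(-\pi,\pi]}w_k(\lambda)R(\lambda)\,\mu(d\lambda),\qquad
w_k(\lambda)=\frac{\sin^2(k\lambda/2)}{\sin^2(\lambda/2)},\quad w_k(0)=k^2 .
$$
Here $\mu$ is a finite measure and $R\,d\mu$ is the real part of the matrix spectral measure, so that $R(\lambda)$ is symmetric and non-negative. Fix a unit vector $\theta$ and put $\sigma_k^2=E\langle S_k,\theta\rangle^2$. Both $\sqrt{w_k(\lambda)}$ and $\sigma_k$ are even subadditive functions of $k\in\bz$.

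First split $\{1,\dots,n\}$ into the sets $A_i=\{k:2^i\le\sigma_k<2^{i+1}\}$, $i\in\bz$. Choose one element from each non-empty $A_i$ with $i$ of a given parity. These elements form a dissociated set. Indeed, if $i$ were the largest index in a non-trivial relation, subadditivity would give $2^i\le2^{i-1}+2^{i-3}+\cdots<2^i$. So at most $2m$ of the sets $A_i$ are non-empty. This proves the lemma for $d=1$, and we continue by induction on $d$.

Fix a non-empty $A=A_i$ and put $r=2^i$. Let $D$ be a maximal dissociated subset of $A$. Each $k\in A$ has the form $\sum_{j\in D}\epsilon_jj$ with $\epsilon_j\in\{-1,0,1\}$, whence $w_k\le m\sum_{j\in D}w_j$. The measure
$$
\nu_k(d\lambda)=w_k(\lambda)\langle R(\lambda)\theta,\theta\rangle\,\mu(d\lambda)
$$
has mass $\sigma_k^2\ge r^2$. All these measures, for $k\in A$, are dominated by the single measure $\nu=m\sum_{j\in D}\nu_j$, whose mass is at most $4m^2r^2$.

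Define $z(\lambda)=R(\lambda)\theta/\langle R(\lambda)\theta,\theta\rangle$, which makes sense $\nu$-a.e. Then $\langle z,\theta\rangle=1$, and $\langle R\theta,\theta\rangle\,zz^{T}\le R$ by the Cauchy--Schwarz inequality. Consequently $\int zz^T\,d\nu_k\le\Sigma_k$ and $\int\langle\Sigma_k^{-1}z,z\rangle\,d\nu_k\le d$. By Markov's inequality the set
$$
G_k=\{\lambda:\langle\Sigma_k^{-1}z(\lambda),z(\lambda)\rangle\le2d/r^2\}
$$
satisfies $\nu(G_k)\ge\nu_k(G_k)\ge r^2/2$. A point drawn from the normalized measure $\nu$ thus falls in $G_k$ with probability at least $1/(8m^2)$. With positive probability, $\lfloor8m^2\ln n\rfloor+1$ independent points meet every $G_k$, $k\in A$. Fix such points, and split $A$ according to the first of them that lies in $G_k$.

Consider one part, corresponding to a point $\lambda$, and put $z=z(\lambda)$. Write $\|x\|_k^2=\langle\Sigma_kx,x\rangle$, and decompose $x\in\bbr^d$ as $x=a\theta+x'$ with $a=\langle z,x\rangle$ and $x'\perp z$. For $k$ in this part the definition of $G_k$ gives $r|a|\le\sqrt{2d}\,\|x\|_k$. By the triangle inequality, $\|x\|_k$ and $\|x'\|_k$ differ by at most $2r|a|$. Therefore
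$$
\tfrac12\|x\|_k\le r|a|+\|x'\|_k\le\big(1+3\sqrt{2d}\,\big)\|x\|_k .
$$
The term $r|a|$ does not depend on $k$. The restriction of $\|\cdot\|_k^2$ to $z^\perp$ is the covariance form of the partial sums of the projections of $\xi_j$ on $z^\perp$. We split the part further by applying the induction hypothesis to this $(d-1)$-dimensional sequence. Passing from $d-1$ to $d$ multiplies the number of classes by at most $2m(8m^2\ln n+1)=O((\ln n)^4)$, and the comparison constant by a factor depending only on $d$. Lemma \ref{shapes} is proved.

\smallskip
IV. In this step $C$ denotes constants depending only on $d$. We may assume $n\ge8$, so that $\delta=1/\ln n\le1/2$. Fix an element $l$ of a class from Lemma \ref{shapes}. For $k$ in that class, the spectrum of $\Sigma_l^{-1/2}\Sigma_k\Sigma_l^{-1/2}$ lies in $[1/K_d,K_d]$. The set of symmetric matrices with this property can be cut into at most $(C/\delta)^{d^2}$ pieces of diameter at most $\delta/K_d$ in the operator norm. This refines the partition to at most $(\ln n)^C$ classes, in each of which $\Sigma_k\le(1+\delta)\Sigma_l$ for all $k,l$.

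Choose an element $l(A)$ in each new class $A$, and a $\delta$-net $\Theta$ of the unit sphere with at most $(3/\delta)^d$ points. For $\theta\in\Theta$ put
$$
M_{A,\theta}=(1+\delta)^{-1/2}\max_{k\in A}\big\langle\Sigma_{l(A)}^{-1/2}S_k,\theta\big\rangle .
$$
This is a maximum of partial sums of a real stationary Gaussian sequence, with variances at most $1$. So $EM_{A,\theta}\le\sqrt{\ln n}+C$ by Lemma \ref{ball}. For $k\in A$ we have $|X_k|^2\le(1+\delta)|\Sigma_{l(A)}^{-1/2}S_k|^2$, and $(1-\delta)|x|\le\max_{\theta\in\Theta}\langle x,\theta\rangle$ for all $x$. Hence
$$
\max_{k\le n}|X_k|\le\frac{1+\delta}{1-\delta}\,\max_{A,\theta}M_{A,\theta}.
$$
There are at most $(\ln n)^C$ pairs $(A,\theta)$, and (\ref{union}) gives (\ref{main}).

By (\ref{conc}), $\max_{k\le n}|X_k|$ exceeds its mean by $2\sqrt{\ln\ln n}$ with probability at most $2(\ln n)^{-2}$. These probabilities are summable along $n=2^j$. The Borel--Cantelli lemma and monotonicity in $n$ give the a.s.\ statement, after enlarging $C_d$.
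\halmos

The remaining proofs use the following well-known consequence of concentration.

\begin{lem}\label{lln}
Let $\{X_n\}$ be a real Gaussian sequence with standard marginals, and let $h(n)=E\max_{k\le n}X_k$. Then $g$ is a normalizing function of $\{X_n\}$ if and only if $h(n)\sim g(n)$.
\end{lem}

Necessity holds because $M_n=\max_{k\le n}X_k$ has variance at most $1$. For sufficiency let $n_j$ be the first $n$ with $h(n)\ge j$. By (\ref{union}), $h(n_j)\le j+2$. By (\ref{conc}), a.s.\ $|M_{n_j}-h(n_j)|\le\sqrt j$ for large $j$. Monotonicity gives $M_n\sim h(n)$ a.s., and the minimum is treated by symmetry.

\medskip
{\it Proof of Theorem $\ref{thm2}$.} It is enough to treat $d=1$. For general $d$ take independent copies of the real sequence as coordinates. Then $\{\langle X_n,\theta\rangle\}$ has the law of the real standardized sums for every unit vector $\theta$. So a.s.\ the support functions of $W_n/g(n)$ tend to $1$ on a countable dense subset of the sphere, which implies (\ref{norm}).

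For large $i$ let $q_i$ be the first $n$ with $g(n)\ge i$. Condition (\ref{lip}) gives $i^2\le g^2(q_i)\le i^2+1$, and then
$$
q_{i+1}\ge e^{2i}q_i .
$$
In view of Lemma \ref{lln} and monotonicity, we need standardized sums with
\begin{equation}\label{goal}
h(q_{i+1})\sim i .
\end{equation}

\smallskip
I. {\it Choice of the components.} Let $\kappa$ be a $C^\infty$ covariance function on $\bbr$ with $\kappa(0)=1$ and $\kappa(t)=0$ for $|t|\ge1$, for instance the normalized autocorrelation of a smooth bump. There is $\gamma\in(0,1]$ such that $1-\kappa(t)\ge\gamma t^2$ for $|t|\le1$. Let $Y_i$ be independent smooth centered stationary Gaussian processes with covariance $\kappa$. Denote the standard deviations of $Y_i'(0)$ and $Y_i''(0)$ by $v_1$ and $v_2$. Put $N_i=\lfloor e^{2i}/2\rfloor$, and let $\beta_i$ be the expected maximum of $N_i$ independent standard normal variables, so that $\beta_i^2\sim4i$.

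Take a large $i_0$ and start with $Z_{i_0}=Y_{i_0}$ and $r_{i_0}=s_{i_0}=1$. For $i>i_0$ we shall choose $r_i\in[q_i,\,q_{i+1}/i]$ and put
$$
s_i=\frac{r_i}{q_i}\,s_{i-1},\qquad a_i=(s_i^2-s_{i-1}^2)^{1/2},\qquad
Z_i(t)=Z_{i-1}(t)+a_iY_i(t/r_i).
$$
The process $Z_i$ is stationary, has variance $s_i^2$, and its covariance vanishes at lags $r_i$ and larger. For $i\ge i_0$ let
$$
\mu_i=s_i^{-1}E\max_{1\le k\le q_{i+1}}Z_i(k),
$$
where $k$ is an integer. We claim that $r_i$ can be chosen so that
\begin{equation}\label{mu}
\mu_i^2=\mu_{i-1}^2+\beta_i^2 .
\end{equation}
Since $\mu_i$ depends continuously on $r_i$, it suffices to examine the two endpoints.

If $r_i=q_i$, then $Z_i=Z_{i-1}$. The interval $[1,q_{i+1}]$ contains $N_i$ blocks of $q_i$ consecutive integers at mutual distances at least $q_i$. The restrictions $V^1,\dots,V^{N_i}$ of $Z_{i-1}/s_{i-1}$ to these blocks are i.i.d.\ Gaussian vectors. Represent them as $V^j=U^j\cos\phi+\tilde U^j\sin\phi$, where all $U^j,\tilde U^j$ are independent copies of $V^1$. Let $k_j$ be the first index at which $U^j$ is largest. The variables $\tilde U^j_{k_j}$ are i.i.d.\ standard normal and independent of all the vectors $U^j$. Selecting the $j$ for which $\tilde U^j_{k_j}$ is largest, we obtain $\mu_i\ge\mu_{i-1}\cos\phi+\beta_i\sin\phi$. The best $\phi$ gives $\mu_i^2\ge\mu_{i-1}^2+\beta_i^2$.

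If $r_i=q_{i+1}/i$, put $\rho=q_{i+1}/q_i\ge e^{2i}$, so that $s_{i-1}/s_i=i/\rho$. We have $E\sup_{[0,1]}Y_i\le v_1$. Applying (\ref{union}) to each of the two summands of $Z_i$, we get
$$
\mu_i\le\frac i\rho\big(\mu_{i-1}+b(2\rho)\big)+v_1+b(i)\le\frac{\mu_{i-1}+\beta_i}2 .
$$
The last inequality holds for all $i>i_0$, whatever the value of $\mu_{i-1}\ge0$, if $i_0$ is large enough. So $\mu_i^2\le\mu_{i-1}^2+\beta_i^2$ at this endpoint, and the claim follows. From (\ref{mu}) we see that $\mu_i$ increases and that $\mu_i\sim\sqrt2\,i$.

\smallskip
II. {\it The stationary sequence.} For $i>i_0$ let
$$
T_i(t)=\sum_{j\ge i}a_j\big(Y_j(t/r_j)-Y_j(0)\big),\qquad \tau_i^2=\sum_{j\ge i}\frac{a_j^2}{r_j^2}.
$$
We have $a_j/r_j\le s_j/r_j=s_{j-1}/q_j\le\frac12\,s_{j-1}/r_{j-1}$. Hence the series converges, it can be differentiated twice term by term, and $\tau_{i+1}\le2s_i/q_{i+1}$. Define
$$
S_k=Z_{i-1}(k)-Z_{i-1}(0)+T_i(k),\qquad k\in\bz ,
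$$
which does not depend on $i>i_0$. The sequence $\xi_k=S_k-S_{k-1}$ is a sum of independent finitely dependent stationary Gaussian sequences. So it is stationary and has a spectral density. For $k\ge1$ the variance $\sigma_k^2=ES_k^2$ is at least $2$, and $X_k=S_k/\sigma_k$ is defined. Below, constants $C$ do not depend on $i$.

For $1\le k\le r_i$ we have
\begin{equation}\label{varT}
2\gamma\tau_i^2k^2\le ET_i(k)^2\le v_1^2\tau_i^2k^2
\end{equation}
and $|T_i(k)|/k\le|T_i'(0)|+\int_0^{r_i}|T_i''(t)|\,dt$. The last expression has mean at most $(v_1+v_2)\tau_i$. Since $\sigma_k^2\ge ET_i(k)^2$, it follows that
\begin{equation}\label{tail}
E\max_{1\le k\le r_i}\frac{|T_i(k)|}{\sigma_k}\le C .
\end{equation}
(If $\tau_i=0$, the left-hand side vanishes.)

\smallskip
III. {\it The lower bound in $(\ref{goal})$.} Let $\Lambda$ be the block of $\lceil q_{i+1}/i\rceil$ consecutive integers starting at $\lceil q_{i+1}/i\rceil$. It lies in $[r_i,\,3q_{i+1}/i]$. By (\ref{varT}), for $k\in\Lambda$,
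$$
\sigma_k^2=2s_i^2+ET_{i+1}(k)^2\le s_i^2(2+Ci^{-2}).
$$
The integers from $1$ to $q_{i+1}$ are covered by $i$ translates of $\Lambda$. So (\ref{union}) gives $E\max_\Lambda Z_i\ge s_i(\mu_i-b(i))$. Since $EZ_i(0)=0$, and $T_{i+1}$ is centered and independent of $Z_i$, we have $E\max_\Lambda S_k\ge E\max_\Lambda Z_i$. Thus
$$
h(q_{i+1})+1\ge E\max_{k\in\Lambda}X_k^+\ge\frac{\mu_i-b(i)}{(2+Ci^{-2})^{1/2}}\sim i .
$$

\smallskip
IV. {\it The upper bound in $(\ref{goal})$.} For $r_i\le k\le q_{i+1}$ we have $\sigma_k^2\ge2s_i^2$, and so
$$
X_k\le\frac{Z_i(k)^++|Z_i(0)|}{\sqrt2\,s_i}+\frac{|T_{i+1}(k)|}{\sigma_k}.
$$
As $q_{i+1}\le r_{i+1}$, (\ref{tail}) shows that the expected maximum over this range is at most $\mu_i/\sqrt2+C$.

Now let $q_i\le k\le r_i$, and let $j\ge1$ be such that $jq_i\le k<(j+1)q_i$. Then
$$
\frac{a_i^2k^2}{r_i^2}=s_{i-1}^2\Big(\frac{k^2}{q_i^2}-\frac{k^2}{r_i^2}\Big)\ge s_{i-1}^2(j^2-1),
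$$
and therefore
$$
\sigma_k^2\ge2s_{i-1}^2+2\gamma\,\frac{a_i^2k^2}{r_i^2}\ge2s_{i-1}^2\max\{1,\gamma j^2\}.
$$
Let $M_j$ be the maximum of $Z_{i-1}/s_{i-1}$ over the integers of $[jq_i,(j+1)q_i)$. It has mean $\mu_{i-1}$ and variance at most $1$. We obtain
$$
X_k\le\frac{\mu_{i-1}}{\sqrt2}+\sup_{j\ge1}\frac{|M_j-\mu_{i-1}|}{j\sqrt{2\gamma}}
+\frac{|Z_{i-1}(0)|}{s_{i-1}}+\frac{|T_i(k)|}{\sigma_k}.
$$
The supremum has second moment at most $\sum_j(2\gamma j^2)^{-1}$. By (\ref{tail}), the expected maximum over this range is also at most $\mu_i/\sqrt2+C$.

The integers from $1$ to $q_{i+1}$ are covered by a fixed initial segment and fewer than $2i$ ranges of these two kinds. By (\ref{union}),
$$
h(q_{i+1})\le\mu_i/\sqrt2+C+b(2i)\sim i .
$$
This completes the proof of (\ref{goal}).
\halmos

{\it Proof of Corollary $\ref{cor}$.} Let $\alpha=\lim g/b$. Necessity follows from Theorem \ref{thm1}. If $0<\alpha\le1/\sqrt2$, apply Theorem \ref{thm2} to a function equal to $\alpha b(n)$ for large $n$. If $\alpha=0$, then $g/b$ is eventually non-increasing. So for large $m$ and $n\ge m$,
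$$
g^2(n)-g^2(m)\le\frac{g^2(m)}{\ln m}\,(\ln n-\ln m)\le\ln n-\ln m ,
$$
and Theorem \ref{thm2} applies to $g$ itself.
\halmos

{\it Proof of Proposition $\ref{general}$.} Two applications of (\ref{union}) give
$$
h(n+m)\le\max\{h(n),b(m)\}+b(2).
$$
With Lemma \ref{lln} this proves necessity.

Assume (\ref{gen}). Put $t_0=0$, $t_j=\lceil\exp\{g^2(j)/2\}\rceil$ for $j\ge1$, and
$$
N(n)=\min_{0\le j\le n}(t_j+n-j).
$$
Then $N(1)=1$ and $N(n+1)=\min\{N(n)+1,t_{n+1}\}$. So $N$ increases to infinity by steps $0$ and $1$. Let $X_n=\eta_{N(n)}$, where the $\eta_k$ are i.i.d.\ standard normal. Then $h(n)\sim b(N(n))$, and $b(N(n))\le b(t_n)\sim g(n)$.

For the opposite estimate fix $\ve>0$. Choose $j_0$ such that the supremum in (\ref{gen}) is at most $1+\ve$ from $j_0$ on. Let $j$ attain the minimum that defines $N(n)$. If $j=n$, then $g(n)\le b(N(n))$. If $j_0\le j<n$, then
$$
g(n)\le(1+\ve)\max\{g(j),b(n-j)\}\le(1+\ve)\,b(N(n)).
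$$
If $j<j_0$, then $N(n)\ge n-j_0$, while $g(n)\le(1+\ve)b(n-j_0)$ for large $n$. Hence $h\sim g$, and Lemma \ref{lln} applies.
\halmos

{\it Proof of Proposition $\ref{orders}$.} Let $\bar h(n)=E\max_{k\le n}|X_k|$ and $\sigma_k^2=ES_k^2$. By (\ref{union}) and Lemma \ref{lln}, $\bar h\sim g$. Split $\{1,\dots,mj\}$ into $m$ blocks of length $j$. In a given block let $p$ minimize $\sigma_p$. For any other $k$ in the block, $\sigma_{|k-p|}\le\sigma_k+\sigma_p\le2\sigma_k$, whence
$$
|X_k|\le|X_p|+2\,\frac{|S_k-S_p|}{\sigma_{|k-p|}} .
$$
The ratios with $k>p$ are distributed as an initial segment of $|X_1|,\dots,|X_j|$, and so are those with $k<p$. Using (\ref{union}) for these two families and then for the $m$ blocks, we get
\begin{equation}\label{sub}
\bar h(mj)\le2\bar h(j)+b(m)+4 .
\end{equation}
Define
$$
\tilde g^2(n)=\min_{1\le j\le n}\big(\bar h^2(j)+\ln(n/j)\big).
$$
Since $\bar h$ is non-decreasing and unbounded, $\tilde g$ tends to infinity and satisfies (\ref{lip}). Clearly $\tilde g\le\bar h$. Apply (\ref{sub}) with the minimizing $j$ and $m=\lceil n/j\rceil$. By the Cauchy--Schwarz inequality,
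$$
\bar h(n)\le2\bar h(j)+\sqrt{2\ln(n/j)}+6\le\sqrt6\,\tilde g(n)+6 .
$$
\halmos

{\it Proof of Proposition $\ref{banach}$.} We use the following fact from part II of the proof of Theorem 1 in \cite{DP2}, which needs only the weak convergence of the centered Gaussian elements $X_n$. With probability $1$, for each $\delta>0$ and all large $n$,
\begin{equation}\label{comp}
b(n)^{-1}W_n\subset\mathcal E^\delta .
\end{equation}

For $x^*\in\bbb^*$ let $\sigma(x^*)$ be the standard deviation of $x^*(X)$. It equals $\max_{\mathcal E}x^*$, and it is the limit of the standard deviations of $x^*(X_n)$. We claim that a.s.
\begin{equation}\label{supp}
\limsup_n\ b(n)^{-1}\max_{W_n}x^*\le\sigma(x^*)/\sqrt2 .
\end{equation}
If $\sigma(x^*)=0$, this follows from (\ref{comp}). Otherwise $\Var x^*(S_n)>0$ for all large $n$. It is then positive for all $n\ge1$, since the set of $n$ at which it vanishes is closed under addition. Theorem \ref{thm1} for the real sums $x^*(S_n)$ now gives (\ref{supp}).

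As $\bbb$ is separable, $\mathcal E/\sqrt2$ is the intersection of countably many half-spaces $\{x^*\le\sigma(x^*)/\sqrt2\}$. Consider an outcome for which (\ref{comp}) holds and (\ref{supp}) holds for all these functionals. By (\ref{comp}) and the compactness of $\mathcal E$, any sequence of points $x_j\in b(n_j)^{-1}W_{n_j}$ with $n_j\to\infty$ has a convergent subsequence. By (\ref{supp}) its limit lies in $\mathcal E/\sqrt2$. This proves the inclusion.
\halmos

\end{document}
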